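# A Critical Dimension for the Bayesian Wiener Algorithm along Peano Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-step Bayesian algorithm with a Wiener model and a conjugate prior on the unknown variance is known to be inconsistent. We study it, unchanged, when a Peano map is used to reduce a problem in $d$ variables to one variable, and we find that $d=4$ is critical. For $d\le 3$ the algorithm fails on some smooth Morse functions, whatever the prior scale. For $d\ge4$ it finds the global maximum of any given $C^2$ Morse function, almost surely with respect to a random reparametrization of the curve that can be arbitrarily $C^1$-close to the identity. If the global maximizers are also interior, the error after $n$ observations is $\exp(-\Theta(n^{1/3}))$ for $d=4$, and lies between two negative powers of $n$ for $d\ge5$. The proofs rest on an exact criterion for the density of the observations, which also gives a threshold at exponent $1/2$ for functions of one variable.

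**Key words:** Bayesian global optimization, expected improvement, Wiener process, unknown variance, Peano curve, consistency.

## 1. Introduction

We want to compute
$$F^*=\max_{y\in[0,1]^d}F(y)$$
from few values of $F$. For $d=1$ the classical Bayesian approach [9, 16] models the objective by a Wiener process with parameter $\sigma$. Its one-step version observes where the expected improvement is largest, and it is consistent when $\sigma$ is fixed.

A good value of $\sigma$ is seldom known. Locatelli [10] therefore gave $\sigma^2$ a conjugate prior with scale $s_0$. He showed that the resulting algorithm $\mathcal A(s_0)$ can miss the maximum, because on a regular function the posterior of $\sigma$ collapses to zero. He closed by suggesting Peano maps as a way to treat several variables, and remarked that the oscillation they create may suit the Wiener model.

The counterexample has since been extended to Matérn models, by Bull [3, Theorem 3] for maximum likelihood estimates and by Chen, Mak and Wu [5, Proposition 3] for the conjugate prior of [2]. The remedies in [10, 3, 5] alter the algorithm: they truncate the prior, inflate the estimate, or let the prior scale grow with the number of observations.

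Other related results concern different settings. Brownian paths with known variance are treated in [4, 7], and upper confidence bounds with estimated parameters on Gaussian sample paths in [15]. The Wiener scale estimate is studied for prescribed designs in [12]. Peano maps are standard in Lipschitz optimization [14], where the selection rule is adjusted to the Hölder exponent $1/d$.

Here we leave $\mathcal A(s_0)$ as it is and ask whether the Peano map alone removes the inconsistency. For Morse functions the answer depends on the dimension.

- For $d\le3$ it does not (Theorem 4).
- For $d\ge4$ it does, for almost every parametrization of the curve in the sense of Section 3.2 (Theorems 5 and 6).
- Under the same randomization and with interior maximizers, the error is $\exp(-\Theta(n^{1/3}))$ for $d=4$ and only polynomially small for $d\ge5$.

The number four comes from a comparison of scales. Near a nondegenerate maximum, $F$ varies by $r^2$ on a cube of side $r$. The curve spends time $r^d$ in that cube, and in that time a Wiener path moves by $r^{d/2}$.

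Section 2 describes the algorithm and characterizes the runs in which the observations are dense. Section 3 deals with functions of one variable and Section 4 with Peano maps. The longer proofs are in the Appendix.

## 2. A Criterion for Density

Let $f$ be continuous on $[0,1]$, with maximum $f^*$. We use the following notation:

- $x_1=0,\ x_2=1,\ x_3,\dots$ are the observed points in chronological order, and step $n\ge2$ selects $x_{n+1}$;
- $f_n^*=\max_{i\le n}f(x_i)$ is the record and $e_n=f^*-f_n^*$ is the error;
- $\mu_n$ is the piecewise linear interpolant of the first $n$ values, and $D_n=f_n^*-\mu_n\ge0$;
- $h_n(x)$ is the distance from $x$ to $\{x_1,\dots,x_n\}$, and $h_n=h_n(x_{n+1})$;
- $v_n(x)^2=hh'/(h+h')$, where $h,h'$ are the distances from $x$ to its two observed neighbours, so that $h_n(x)/2\le v_n(x)^2\le h_n(x)$;
- $r_n=(f(x_{n+1})-\mu_n(x_{n+1}))/v_n(x_{n+1})$, $\ s_n=s_0+\sum_{2\le k<n}r_k^2$, and $\sigma_n^2=s_n/n$.

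The letters $C$ and $\kappa$ denote positive constants that may change from line to line but do not depend on $n$. In almost sure conclusions they may be random.

Under the prior of [10], $s_0/\sigma^2$ is $\chi^2$ with two degrees of freedom. Given $n$ observations, $f(x)$ then has the law of $\mu_n(x)+\sigma_nv_n(x)Z_n$, where $Z_n$ is a Student variable with $n$ degrees of freedom. The expected improvement is
$$T_n(x)=\sigma_nv_n(x)\,\Psi_n\!\left(\frac{D_n(x)}{\sigma_nv_n(x)}\right),\qquad \Psi_n(z)=E(Z_n-z)^+ .$$
At step $n$ the algorithm $\mathcal A(s_0)$ does the following:

1. it takes as $x_{n+1}$ a maximizer of $T_n$, with ties broken by a fixed Borel rule that depends only on the data;
2. it observes $f(x_{n+1})$ and updates $\mu_n$ and $s_n$.

We let it run indefinitely unless a stopping rule is mentioned.

Let $p_n$ be the density of $Z_n$. For $z\ge0$ we have $\frac12p_n(z+1)\le\Psi_n(z)\le\frac{n+z^2}{n-1}p_n(z)$, and hence
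$$\kappa e^{-2z^2}\le\Psi_n(z)\le(1+z^2/n)^{-(n-1)/2}.\tag{1}$$
Only these bounds on $\Psi_n$ are used. All the results therefore also hold for the plug-in version, in which $Z_n$ is standard normal.

The difference $\mu_{n+1}-\mu_n$ is a tent function. Its derivative is orthogonal to $\mu_n'$ and has squared norm $r_n^2$. Thus
$$s_n=s_0-(f(1)-f(0))^2+\int_0^1(\mu_n')^2,\qquad\text{so that}\qquad\int_0^1(\mu_n')^2\le Cs_n.\tag{2}$$
Since $s_n$ is nondecreasing, $\sigma_k^2\le2\sigma_n^2$ whenever $n/2\le k\le n$.

We also need an interpolation bound. Let $\omega\ge0$ be nondecreasing, with $\omega(t)/t$ nonincreasing. The farther neighbour of $x$, at distance $h'$, has weight at most $h_n(x)/h'$ in $\mu_n(x)$. Hence
$$f(x')\ge a-\omega(|x'-x|)\ \text{ for all }x'\quad\Longrightarrow\quad\mu_n(x)\ge a-2\omega(h_n(x)),\tag{3}$$
and symmetrically for upper bounds.

Finally we set
$$L_n=\log\frac{\sigma_n}{\max T_n},\qquad \bar L_n=\max_{k\le n}L_k,\qquad M_n=\sigma_n^2L_n .$$
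Note that $L_n\ge\log2$.

LEMMA 1. *For every continuous $f$ the following hold.*

*(a) At every unobserved point $x$,*
$$L_n\le C+\frac12\log\frac1{h_n(x)}+\frac{4D_n(x)^2}{\sigma_n^2h_n(x)}.$$

*(b) $h_n\ge e^{-2L_n}$, and at most $1/h$ steps have $h_n\ge h$. In particular $L_n\to\infty$.*

*(c) $L_n\le Cn^{2/3}$.*

*(d) $D_n(x_{n+1})^2\le CM_nh_n$.*

*Proof.* Part (a) follows from the lower bound in (1).

Part (b) is the separation argument of [10, Lemma 1]. We have $\max T_n\le\sigma_n\sqrt{h_n}$, and the points chosen at steps with $h_n\ge h$ are at distance at least $h$ from each other and from $0$ and $1$.

For (c), let $\bar x$ be a record point, and assume by symmetry that $\bar x\le1/2$. For $j\ge1$ put $W_j=[\bar x+2^{-j-1},\bar x+2^{-j}]$ and $E_j=\int_{W_j}(\mu_n')^2$. By the Cauchy–Schwarz inequality, $D_n\le2^{-j/2}A_j$ on $W_j$, where
$$A_j=\sum_{i\ge j}2^{-(i-j)/2}E_i^{1/2}.$$
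Young's inequality and (2) give $\sum_jA_j^2\le Cs_n$.

Let $J=\lceil n^{2/3}\rceil$. For some $j\le J$ we have $A_j^2\le Cs_n/J$ and at most $3n/J$ observed points in the interior of $W_j$. Some $x\in W_j$ then has $h_n(x)\ge\kappa2^{-j}J/n$. Applying (a) at this point gives $L_n\le C(J+n^2/J^2)$, which proves (c).

For (d), let $z=D_n/(\sigma_nv_n)$ at $x_{n+1}$. The upper bound in (1) gives
$$L_n\ge\tfrac n4\log(1+z^2/n).\tag{4}$$
Since $L_n\le Cn$, it follows that $z^2\le CL_n$. □

THEOREM 1. *Let $f$ be continuous and not constant. The observed points are dense in $[0,1]$ if and only if $(M_n)$ is unbounded. If $(M_n)$ is bounded, all their accumulation points lie in the level set $\{f=\lim f_n^*\}$.*

*Proof.* Suppose the points are not dense. Lemma 1(a), applied at a point outside their closure, gives $L_n\le C+C/\sigma_n^2$. As $L_n\to\infty$, the sequence $(M_n)$ is bounded.

Conversely, let $(M_n)$ be bounded. By concavity, $\log(1+t/s_n)\ge(s_0/s_n)\log(1+t/s_0)$ for $t\ge0$. So (4) implies
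$$M_n\ge\frac{s_0}4\log\left(1+\frac{D_n(x_{n+1})^2}{s_0h_n}\right).$$
Since $h_n\to0$, we get $D_n(x_{n+1})\to0$. By (3), with a concave modulus of continuity of $f$, we also have $f(x_{n+1})-\mu_n(x_{n+1})\to0$. Therefore $f(x_n)\to\lim f_n^*$. This proves the last assertion, and it excludes density because $f$ is not constant. □

Bull [3] had already singled out $1/\log n$ as the relevant order for the variance estimate. Theorem 1 is an exact form of this observation for the Wiener model.

## 3. The Case of One Variable

### 3.1. Regular functions and lack of density

LEMMA 2. *Let $1/2<\beta\le1$ and $t=n^{-2/(2\beta-1)}$. Suppose that a point $\bar x$ satisfies $h_n(\bar x)\le t$ and $f(x)\ge f_n^*-K|x-\bar x|^\beta$ for all $x$. Then $L_n\le C\log n$.*

*Proof.* Within distance $t$ of $\bar x$ there is a point $x$ with $t/(2n+2)\le h_n(x)\le2t$. By (3), $D_n(x)\le Ct^\beta$. The last term in Lemma 1(a) is then at most $Ct^{2\beta-1}n^2/s_0=C/s_0$. □

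THEOREM 2. *If $f$ is Hölder continuous with exponent $\beta\in(1/2,1]$, then $M_n\to0$. So the observed points are not dense, unless $f$ is constant.*

*Proof.* By (3), $r_k^2\le Ch_k^{2\beta-1}$. By Lemma 1(b), the $i$-th largest of the $h_k$ is at most $1/i$. Hence $s_n\le Cn^{2-2\beta}\log n$. Lemma 2 at a record point gives $L_n\le C\log n$, and so $M_n\to0$. □

The mechanism behind the example of [10] is thus present for every nonconstant function in these classes.

### 3.2. Changes of variable

A rough function may still look regular at the countably many points where it is observed. To exclude such coincidences we perturb the variable once, before the algorithm starts.

We call $\phi$ *admissible* if it is a $C^1$ diffeomorphism of $[0,1]$ with $1/2\le\phi'\le3/2$. Let $\psi(t)=\cos^2(\pi t/2)$ for $|t|\le1$, and $\psi(t)=0$ otherwise. Fix any $\varepsilon\in(0,1/20]$, and let the $\xi_{jk}$ be independent and uniform on $[-1,1]$. The *random change of variable* is
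$$\phi(x)=x+\varepsilon\sum_{j\ge1}j^{-3/2}2^{-j}\sum_{k=1}^{2^j-1}\xi_{jk}\,\psi(2^jx-k).\tag{5}$$
It satisfies $|\phi'-1|\le9\varepsilon$, so it is always admissible. It preserves Hölder classes, and so it does not affect Theorem 2.

We write $w_n=h_n(\log(1/h_n))^{-3/2}$.

LEMMA 3. *Let the algorithm run on $f=f_0\circ\phi$, with $f_0$ fixed and $\phi$ given by (5). There is a filtration $(\mathcal F_n)$ such that:*

- *$x_1,\dots,x_{n+1}$ and $\phi(x_1),\dots,\phi(x_n)$ are $\mathcal F_n$-measurable;*
- *given $\mathcal F_n$, the law of $\phi(x_{n+1})$ is a mixture of uniform laws on intervals with lengths between $\kappa w_n$ and $Cw_n$, where $\kappa$ and $C$ depend only on $\varepsilon$.*

*Proof.* Whenever a point is observed, reveal the coefficients of all the bumps in (5) that do not vanish there. Let $\mathcal F_n$ contain what has been revealed after $n$ observations. The set of coefficients revealed next is $\mathcal F_n$-measurable. By induction, the unrevealed coefficients are still independent and uniform given $\mathcal F_n$.

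Choose $j$ with $h_n/4<2^{-j}\le h_n/2$, and let $k$ be an integer nearest to $2^jx_{n+1}$. The bump $\psi(2^jx-k)$ is at least $1/2$ at $x_{n+1}$ and vanishes at all earlier points, so $\xi_{jk}$ is unrevealed. If we also condition on all the other coefficients, $\phi(x_{n+1})$ is uniform on an interval with length between $\varepsilon j^{-3/2}2^{-j}$ and twice this number. □

### 3.3. Rough functions and consistency

We call a continuous function $f_0$ *$\alpha$-rough* if there are $C,\theta>0$ such that
$$\big|\{t\in J:\ |f_0(t)-a|\le\delta|J|^\alpha\}\big|\le C\delta^\theta|J|\tag{6}$$
for all intervals $J\subset[0,1]$, all real $a$ and all $\delta>0$. The form of (6) is borrowed from the "good" functions of [8]. Its role is like that of self-similarity in adaptive inference [6].

For example, (6) holds if the oscillation of $f_0$ on every $J$ lies between two fixed positive multiples of $|J|^\alpha$. To see this, cut $J$ into $N$ equal parts, with $N$ large and fixed. On one of them $|f_0-a|\ge\kappa|J|^\alpha$. Repeating the argument $j$ times on the remaining parts leaves a set of measure $(1-1/N)^j|J|$.

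THEOREM 3. *Let $f_0$ be $\alpha$-rough with $0<\alpha<1/2$, and let $f=f_0\circ\phi$ with $\phi$ given by (5). For every $s_0>0$, almost surely the observed points are dense and*
$$\sigma_n^2\ge\kappa\,n^{1-2\alpha}(\log n)^{-3\alpha}.\tag{7}$$
*If moreover $f_0(t)\ge f^*-K|t-t^*|^\alpha$ for some $t^*$ and all $t$, then almost surely*
$$e_n\le Cn^{-\alpha}(\log n)^{3\alpha^2/(1-2\alpha)}.$$

*Proof.* Lemma 3 and (6) give
$$P\big(|f(x_{k+1})-\mu_k(x_{k+1})|\le\delta w_k^\alpha\ \big|\ \mathcal F_k\big)\le C\delta^\theta.\tag{8}$$
Fix $\delta$ so that the right side is at most $1/20$, and call step $k$ *poor* if this event occurs. By the strong law for bounded martingale differences, almost surely at most $n/10$ of the steps $k<n$ are poor, for all large $n$. Every other step satisfies
$$r_k^2\ge\kappa h_k^{2\alpha-1}(\log(1/h_k))^{-3\alpha}.\tag{9}$$
At most $n/4$ steps have $h_k\ge4/n$. Summing (9) over the remaining steps that are not poor gives (7). So $M_n\to\infty$, and Theorem 1 gives density.

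For the rate, put $x^*=\phi^{-1}(t^*)$ and $\lambda_n=h_n(x^*)$. By (3), both $e_n$ and $D_n(x^*)$ are at most $C\lambda_n^\alpha$. Suppose that
$$\lambda_n>n^{-1}(\log n)^{3\alpha/(1-2\alpha)}.$$
By (7), the last term of Lemma 1(a) at $x^*$ is bounded at all steps $k\in[n/2,n)$. These steps therefore have $h_k\ge\kappa\lambda_n$. For large $n$ this contradicts Lemma 1(b). □

Up to the logarithm, this is the rate of an equidistant grid for exponent $\alpha$. The algorithm reaches it without knowing $\alpha$, and with a model whose own exponent is $1/2$.

## 4. The Case of a Peano Map

### 4.1. Definitions and estimates

Fix an integer $b\ge2$. A *cell* of level $j$ is an interval $[ib^{-jd},(i+1)b^{-jd}]\subset[0,1]$, with $i$ an integer. A *Peano map* is a continuous map $\gamma:[0,1]\to[0,1]^d$ with two properties:

- it sends distinct cells of level $j$ onto distinct cubes of the grid of side $b^{-j}$;
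- $\gamma(0)$ and $\gamma(1)$ are vertices of $[0,1]^d$.

The curves of Peano and Hilbert are examples [13]. For $d=1$ we take the identity. The first property implies that $\gamma$ preserves Lebesgue measure and is Hölder continuous with exponent $1/d$.

We call $F\in C^2([0,1]^d)$ a *Morse function* if its Hessian is nonsingular at every zero of $\nabla F$. There is then a finite nonempty set $Z$ such that $|\nabla F(y)|\ge\kappa\operatorname{dist}(y,Z)$ for all $y$. We say that $F$ has *interior maximizers* if no global maximizer lies on the boundary of the cube.

From now on the algorithm runs on
$$f=F\circ\Gamma,\qquad\Gamma=\gamma\circ\phi,$$
with $\phi$ admissible. Clearly $f^*=F^*$.

We use a packing bound of the kind familiar from optimistic optimization [11]. For a fixed finite set $Y$ and any $R\ge h^{1/d}$,
$$\#\{n:\ h_n\ge h,\ \operatorname{dist}(\Gamma(x_{n+1}),Y)\le R\}\le CR^d/h.\tag{10}$$
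Indeed, the intervals of length $h$ centred at these points do not overlap, and $\Gamma$ maps them into a set of volume at most $CR^d$.

LEMMA 4. *Let $F$ be a Morse function, let $Q\subset[0,1]^d$ be a cube of side $r$ parallel to the axes, and let $G=\max_Q|\nabla F|$. Then $G\ge\kappa r$. Moreover, for all $\eta,\delta>0$ and all real $a$,*
$$|\{y\in Q:|\nabla F(y)|\le\eta G\}|\le C\eta|Q|,\qquad|\{y\in Q:|F(y)-a|\le\delta Gr\}|\le C\delta^{1/3}|Q|.$$

*Proof.* The cube contains a point at distance at least $\kappa r$ from $Z$, so $G\ge\kappa r$.

We may assume $\eta\le1/2$. If the first set is nonempty, then $G\le Cr$, because $\nabla F$ is Lipschitz. The set then lies within distance $C\eta r$ of $Z$, which gives the first bound.

For the second bound, cut $Q$ into equal cubes whose side is a small multiple of $\eta r$. Those on which $|\nabla F|\le\eta G$ throughout occupy a fraction at most $C\eta$ of $Q$. On each of the others, one partial derivative has modulus at least $\kappa\eta G$ throughout. By Fubini's theorem, the second set occupies a fraction at most $C\delta/\eta^2$ of such a cube. Now take $\eta=\delta^{1/3}$. □

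Every interval $J$ is covered by at most two cells of comparable length. Lemma 4 therefore gives
$$\Big|\Big\{t\in J:\ |F(\gamma(t))-a|\le\delta\big(|\nabla F(\gamma(t))|+|J|^{1/d}\big)|J|^{1/d}\Big\}\Big|\le C\delta^{1/3}|J|.\tag{11}$$
In particular, $F\circ\gamma$ is $(2/d)$-rough.

Fix a maximizer $x^*$ of $f$, and put $\lambda_n=h_n(x^*)$ and $u=f^*-f$. For $H\ge1$ we call step $n$ *$H$-tame* if $\lambda_n\le Hh_n$.

LEMMA 5. *Let $d\ge2$, and let $F$ be a Morse function with interior maximizers.*

*(a) We have $u(x)\le C|x-x^*|^{2/d}$ and $e_n\le C\lambda_n^{2/d}$. With $h=h_n(x)$,*
$$|f(x)-\mu_n(x)|\le C\big(u(x)^{1/2}h^{1/d}+h^{2/d}\big).$$

*(b) If $\lambda_n>0$, then*
$$L_n\le C+\tfrac12\log(1/\lambda_n)+C\lambda_n^{4/d-1}/\sigma_n^2.$$
*So if $\lambda_n=0$ or $\lambda_n^{4/d-1}\le A\sigma_n^2$, then $\lambda_n\le He^{-2L_n}$ and step $n$ is $H$-tame, for a constant $H=H(A)$.*

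*(c) The number of $H$-tame steps with $h\le h_n<2h$ and $M_n\le M$ is at most $C(H+M^{d/4}h^{d/4-1})$, where $C$ does not depend on $H$, $M$ or $h$.*

*(d) An $H$-tame step satisfies $r_n^2\le C_H\big(M_n^{1/2}h_n^{2/d-1/2}+h_n^{4/d-1}\big)$.*

*Proof.* The set $Y$ of maximizers of $F$ is finite. Nondegeneracy and compactness give
$$F^*-F\ge\kappa\operatorname{dist}(\cdot,Y)^2,\qquad|\nabla F|^2\le C(F^*-F).$$
Thus $(F^*-F)^{1/2}$ is Lipschitz, and $u^{1/2}$ is Hölder continuous with exponent $1/d$. Together with (3) this proves (a).

Part (b) is Lemma 1(a) at $x^*$, followed by Lemma 1(b).

Next we have $u=e_n+D_n+(\mu_n-f)$. At an $H$-tame step, (a) and Lemma 1(d) therefore give
$$u(x_{n+1})\le C\big((Hh_n)^{2/d}+(M_nh_n)^{1/2}\big).$$
Now (c) follows from (10), and (d) follows from (a). □

LEMMA 6. *Let $d\ge4$, let $F$ be a Morse function with interior maximizers, and let $\phi$ be given by (5). Then almost surely $e_n\ge\kappa n^{-1}e^{-2\bar L_n}$.*

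*Proof.* For $\delta\le1$, the set $\{t:F^*-F(\gamma(t))\le\delta\}$ has measure at most $C\delta^{d/2}\le C\delta^2$. By Lemma 3, the event $u(x_{k+1})\le w_k^{1/2}/k$ has probability at most $C/k^2$. So almost surely it occurs only finitely often.

For the same reason, almost surely no selected point is a maximizer. Neither are $0$ and $1$, which are mapped to vertices. It remains to note that $w_k^{1/2}\ge\kappa h_k\ge\kappa e^{-2L_k}$. □

### 4.2. Lack of consistency up to dimension three

THEOREM 4. *Let $d\le3$ and $s_0>0$.*

*(a) If $F$ is a Morse function with interior maximizers and $\phi$ is admissible, then $(M_n)$ is bounded and the observed points are not dense.*

*(b) For every admissible $\phi$ there is a $C^\infty$ Morse function with $\lim e_n>0$. If $\phi$ is given by (5), then for every $\eta>0$ there is a $C^\infty$ Morse function with $P(\lim e_n>0)\ge1-\eta$.*

*Proof.* See Appendix A.

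For $d=2,3$ this does not follow from Theorem 2. Away from the critical points of $F$, the function $f$ has exponent only $1/d\le1/2$.

### 4.3. The critical dimension

Let $N(c)$ be the first $n$ with $\max T_n\le c$. This is the stopping rule of [10], where $c$ is the cost of an observation. What follows also holds for the normalized rule $\max T_n\le c\sqrt{s_n}$, for which [10] gives the general bound $O(c^{-2})$. We write $\asymp$ for equality up to constant factors.

THEOREM 5. *Let $d=4$ and let $F$ be a Morse function.*

*(a) If $\phi$ is given by (5), then for every $s_0>0$ the observed points are almost surely dense, and $e_n\to0$.*

*(b) If in addition $F$ has interior maximizers, then almost surely, as $n\to\infty$ and $c\to0$,*
$$\log\frac1{e_n}\asymp n^{1/3},\qquad\sigma_n^2\asymp n^{1/3},\qquad N(c)\asymp\log^3\frac1c.$$

*(c) If $F$ has interior maximizers, there is $s^*=s^*(F,\gamma)$ with the following property. For $s_0\ge s^*$ and every admissible $\phi$, including the identity, the observed points are dense, $e_n\le C\exp(-\kappa n^{1/3})$, and $\sigma_n^2$ and $N(c)$ have the orders given in (b).*

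*Proof.* See Appendix B.

### 4.4. Higher dimensions

THEOREM 6. *Let $d\ge5$, let $F$ be a Morse function, let $s_0>0$, and let $\phi$ be given by (5). Almost surely the observed points are dense and $e_n\to0$. If $F$ has interior maximizers, then almost surely there is $A<\infty$ such that*
$$\kappa n^{-A}\le e_n\le Cn^{-2/d}(\log n)^{12/(d(d-4))},$$
*and*
$$\limsup_{n\to\infty}\frac{\log(1/e_n)}{\log n}\ge\frac2{d-4}.$$

*Proof.* See Appendix C.

OBSERVATION 1. *Regard a Morse function of $d\le3$ variables as a function of five variables, and use a Peano map onto $[0,1]^5$ with $\phi$ given by (5). Then $e_n\to0$ almost surely, for every $s_0>0$.*

*Proof.* Cubes project onto cubes, so the bounds of Lemma 4 remain true. Hence $F\circ\gamma$ is $(2/5)$-rough, and Theorem 3 applies. □

So in low dimension, adding variables on which the objective does not depend restores consistency on Morse functions.

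## 5. Conclusion

The oscillation created by a Peano map can prevent the collapse of the variance estimate. On Morse functions, and for almost every parametrization (5), it guarantees convergence exactly when $d\ge4$.

With interior maximizers there are three regimes. Below dimension four the search ends up on a single level set. In dimension four the estimate $\sigma_n^2$ grows like $n^{1/3}$ and the error is a stretched exponential. Above dimension four the convergence is only polynomial. These results describe the Bayesian algorithm itself; methods that work directly on a partition of the cube have faster guarantees for such functions [11, 1].

Three questions are left open:

- We do not know whether the random change of variable can be dispensed with for $d\ge5$, or for $d=4$ and small $s_0$.
- The exact polynomial rate for $d\ge5$ is not determined.
- Theorems 2 and 3 do not cover general functions of one variable with exponent exactly $1/2$.

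## Appendix

### A. Proof of Theorem 4

*Proof of (a).* For $d=1$ the function $f$ is Lipschitz, and Theorem 2 applies. Let $d\in\{2,3\}$ and $p=4/d-1>0$.

First note that
$$\lambda_n^p\le2\sigma_n^2\quad\Longrightarrow\quad\text{step }n\text{ is }H\text{-tame and }L_n\le C\log n,\tag{12}$$
with a fixed $H$. Tameness is Lemma 5(b). The bound on $L_n$ follows from Lemma 5(b) if $\lambda_n>n^{-2/p}$. Otherwise it follows from Lemma 2 with $\bar x=x^*$ and $\beta=2/d$.

We claim that for all large $n$,
$$\lambda_n^p\le\sigma_n^2\quad\Longrightarrow\quad\lambda_{2n}^p\le\sigma_{2n}^2.\tag{13}$$
Assume the left side. Then (12) applies to every step $k\in[n,2n)$. These steps satisfy
$$h_k\ge\max(\lambda_{2n}/H,\ n^{-C}),\qquad M_k\le C\sigma_{2n}^2\log n.$$
Suppose that $\lambda_{2n}^p>\sigma_{2n}^2$. Summing Lemma 5(c) over dyadic $h$, and using $1-d/4=pd/4$, we get
$$n\le C\log n+C\left(\frac{\sigma_{2n}^2\log n}{\lambda_{2n}^p}\right)^{d/4}\le C\log n.$$
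This is impossible for large $n$, so (13) holds. Two cases remain.

*Case 1: $\sigma_n^2<\lambda_n^p$ for all large $n$.* Then $\sigma_n<1$, and Lemma 5(b) gives
$$M_n\le C\sigma_n^2+\frac{\sigma_n^2}{2p}\log\frac1{\sigma_n^2}+C\le C.$$

*Case 2: $\lambda_n^p\le\sigma_n^2$ for arbitrarily large $n$.* By (13), the hypothesis of (12) holds at all sufficiently late steps. At these steps Lemma 5(d) gives
$$r_k^2\le C\big(\sigma_k(\log k)^{1/2}h_k^{p/2}+h_k^p\big).$$
By Lemma 1(b), $\sum_{k<n}h_k^p\le Cn^{1-p}\log n$. Also $\sum_{k<n}\sigma_k^2\le s_n\log n$. The Cauchy–Schwarz inequality yields
$$s_n\le C+C\big(s_nn^{1-p}\log^3n\big)^{1/2}+Cn^{1-p}\log n.$$
Thus $s_n\le Cn^{1-p}\log^3n$ and $M_n\le Cn^{-p}\log^4n$.

In both cases $(M_n)$ is bounded, and Theorem 1 excludes density.

*Proof of (b).* Let $F_0(y)=-|y-y_0|^2$, where $y_0$ is the centre of the cube. By (a) and Theorem 1, the closure of $\{\Gamma(x_n)\}$ lies in the union of a countable set and a level set of $F_0$. So it has volume zero.

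For fixed $\phi$, it misses some closed ball $B$ in the interior of the cube with $y_0\notin B$. For random $\phi$, Fubini's theorem gives an interior point other than $y_0$ that is almost surely outside the closure. A small enough ball $B$ around this point is missed with probability at least $1-\eta$.

Take smooth functions $\chi_1,\chi_2$ supported in $B$, such that $\max(F_0+\chi_1)>1$ and $\chi_2=1$ near the support of $\chi_1$. Put
$$F(y)=F_0(y)+\chi_1(y)+\chi_2(y)\,q\cdot y.$$
By Sard's theorem, $F$ is a Morse function for almost every small vector $q$, and $F^*>0$. When $B$ is missed, the runs on $F$ and on $F_0$ coincide, so $\lim f_n^*\le0$. □

### B. Proof of Theorem 5

We need two deterministic lemmas. In both, $d=4$ and $F$ is a Morse function with interior maximizers. Their constants, like those of Lemmas 1 and 5, can be taken the same for all admissible $\phi$ and all $s_0\ge1$.

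LEMMA 7. *There is a constant $M_*$ with the following property. If $m$ is large, $L_m\ge m^{1/3}$ and $M_m\ge M_*$, then $s_m\ge\kappa L_mM_m^{3/2}$.*

*Proof.* Write $L=L_m$ and $M=M_m$. We first bound the gaps near $x^*$.

Let $|x-x^*|\le t$ and $h=h_m(x)>0$. By Lemma 5(a), $D_m(x)\le C(\sqrt t+\sqrt h)$. So Lemma 1(a) gives
$$L\le C+\tfrac12\log(1/h)+C(t/h+1)L/M.$$
If $m$ and $M_*$ are large, this implies $h\le\max(e^{-L},Ct/M)$.

Apply this with $t=1$ at the midpoint of the longest gap, where $h\ge1/(2m)>e^{-L}$. We find $M\le Cm\le e^{L/2}$. Consequently, for $t\ge e^{-L/2}$ and $|x-x^*|\le t$,
$$h_m(x)\le Ct/M,\qquad|f(x)-\mu_m(x)|\le Ct^{1/2}M^{-1/4}.\tag{14}$$

We now bound $\int(\mu_m')^2$ from below. Assume by symmetry that $x^*\le1/2$. For dyadic $t\in[e^{-L/2},1/2]$ let $W=[x^*+t/2,\,x^*+t]$. The interval $\phi(W)$ contains a cell of length comparable to $t$. By Lemma 4, $|\nabla F|\ge\kappa t^{1/4}$ on at least half of the corresponding cube.

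Cut this cell into equal cells of length comparable to $Rt/M$. Here $R$ is a large constant, and $M_*$ is taken much larger than $R$. At least $\kappa M/R$ of the small cubes contain a point where $|\nabla F|\ge\kappa t^{1/4}$. Their side is a small multiple of $t^{1/4}$, so on each of them $F$ oscillates by at least
$$\kappa t^{1/4}(Rt/M)^{1/4}.$$

For $R$ large this is at least four times the interpolation error in (14). So $\mu_m$ oscillates by at least half as much on the corresponding subinterval of $W$, whose length is at most $CRt/M$. By the Cauchy–Schwarz inequality, that subinterval contributes at least $\kappa(M/R)^{1/2}$ to $\int(\mu_m')^2$.

Hence $\int_W(\mu_m')^2\ge\kappa M^{3/2}$. There are at least $\kappa L$ values of $t$, and (2) concludes the proof. □

LEMMA 8. *Let $n\ge4$, and suppose that $\sigma_k\ge\kappa_0>0$ for all $k\le n$. Then, with constants depending on $\kappa_0$,*
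$$e_n\le Ce^{-\bar L_n},\qquad s_n\le2s_0+Cn\bar L_n,\qquad n\le C\sigma_n^2\bar L_n^2.$$

*Proof.* By Lemma 5(b), all steps $k\le n$ are $H$-tame with a fixed $H$, and $e_n\le C\lambda_k^{1/2}\le Ce^{-L_k}$. This is the first bound.

By Lemma 5(d), $r_k^2\le C\sigma_k\bar L_n^{1/2}$ for $k<n$. Since $\sigma_k\le(s_n/k)^{1/2}$, we get $s_n\le s_0+C(ns_n\bar L_n)^{1/2}$. This gives the second bound.

Finally, the steps $k\in[n/2,n)$ have $M_k\le2\sigma_n^2\bar L_n$ and $h_k\ge e^{-2\bar L_n}$. The $h_k$ therefore fall in at most $C\bar L_n$ dyadic ranges. By Lemma 5(c), each range holds at most $C\sigma_n^2\bar L_n$ of these steps. □

*Proof of (a).* Put $\rho_k=|\nabla F(\Gamma(x_{k+1}))|$. By Lemma 3 and (11), there is $\delta>0$ such that the event
$$|f(x_{k+1})-\mu_k(x_{k+1})|\le\delta\rho_kw_k^{1/4}$$
has probability at most $1/20$ given $\mathcal F_k$. Almost surely, for all large $n$, it occurs at no more than $n/10$ of the steps $k<n$.

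Let $K\ge1$. By (10) with $Y=Z$, each dyadic range of $h_k$ holds at most $CK^4$ steps with $\rho_k\le Kh_k^{1/4}$. At most $C\bar L_n$ ranges occur among the steps $k<n$. Choose $K^4=\kappa n/\bar L_n$, with $\kappa$ so small that there are at most $n/4$ such steps in all. By Lemma 1(c), $K\ge1$ for large $n$.

At least $n/2$ steps remain, and each of them satisfies
$$r_k^2\ge\delta^2K^2(w_k/h_k)^{1/2}\ge\kappa K^2\bar L_n^{-3/4}.$$
Hence
$$\sigma_n^2\ge\kappa n^{1/2}\bar L_n^{-5/4}.\tag{15}$$

Call $m$ a *peak time* if $L_m=\bar L_m$. There are infinitely many peak times, because $L_n\to\infty$. At a peak time, (15) and Lemma 1(c) give
$$M_m\ge\kappa m^{1/2}L_m^{-1/4}\ge\kappa m^{1/3}.$$
So $(M_n)$ is unbounded, and Theorem 1 gives density.

*Proof of (b).* Let $m$ be a large peak time with $L_m\ge m^{1/3}$. Lemma 7 applies, and its conclusion can be written as
$$\sigma_mL_m^{5/2}\le Cm.\tag{16}$$
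Together with (15), this gives $L_m^{15/8}\le Cm^{3/4}$. Since every value $\bar L_n$ is attained at a peak time $m\le n$, we have $\bar L_n\le Cn^{2/5}$ for all $n$. Inserting this in (15), we obtain
$$\inf_n\sigma_n>0.\tag{17}$$

The rest of the argument uses only (17), until its last sentence. By (17), $M_n\to\infty$. So (16) holds at all large peak times with $L_m\ge m^{1/3}$. Combining it with the bound $m\le C\sigma_m^2L_m^2$ of Lemma 8 gives $L_m^3\le Cm$. Thus $\bar L_n\le Cn^{1/3}$ for all $n$.

Lemma 8 also gives $\sigma_n^2\le C\bar L_n$ and $n\le C\sigma_n^2\bar L_n^2$. Therefore
$$\bar L_n\asymp n^{1/3},\qquad\sigma_n^2\asymp n^{1/3},\qquad e_n\le C\exp(-\kappa n^{1/3}).$$
Since $\max T_n=\sigma_ne^{-L_n}$ and $\max T_n/\sqrt{s_n}=n^{-1/2}e^{-L_n}$, both stopping rules satisfy $N(c)\asymp\log^3(1/c)$. The matching lower bound for $e_n$ is Lemma 6.

*Proof of (c).* By the argument just given and Theorem 1, it is enough to prove (17) when $s_0$ is large.

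Suppose that $n$ is the first index with $\sigma_n<1$. Then $n>s_0$, and $\sigma_k^2\ge1/2$ for all $k\le n$. Lemma 8 gives $\bar L_n\ge\kappa n^{1/2}$. Choose $m\le n$ with $L_m=\bar L_n$.

If $s_0$ is large, then $L_m\ge m^{1/3}$ and $M_m\ge L_m/2\ge M_*$. Also $m$ is large, by Lemma 1(c). Lemma 7 now gives
$$n>s_n\ge s_m\ge\kappa L_m^{5/2}\ge\kappa n^{5/4}.$$
The constant does not depend on $s_0\ge1$ or on $\phi$. So this is impossible for large $s_0$. □

### C. Proof of Theorem 6

By (11), Theorem 3 applies with $\alpha=2/d$. It gives density and, when the maximizers are interior, the upper bound for $e_n$. From now on the maximizers are interior and $p=1-4/d>0$.

*The lower bound.* By Lemma 6, it is enough to prove that almost surely
$$\bar L_n\le C\log n.\tag{18}$$
Apply (8), where $\theta=1/3$, with $\delta=k^{-6}$. By the Borel–Cantelli lemma, almost surely for all large $k$,
$$r_k^2\ge k^{-12}w_k^{4/d}/h_k\ge\kappa k^{-12}h_k^{-p/2}.$$
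Let $B=30/p$, and let $n$ be large.

Suppose first that $h_k<n^{-B}$ for some $k<n$. Then $k$ is large too, and $s_n\ge r_k^2\ge n^2$. Lemma 1(a) at the midpoint of the longest gap gives $L_n\le C\log n$.

Otherwise, a gap adjacent to a record point has length $\ell\ge n^{-B}$. Let $x$ lie in this gap at distance $\ell/(2n)$ from the record point. By (2), the squared slope of $\mu_n$ there is at most $Cs_n/\ell$. Hence $D_n(x)^2\le C\sigma_n^2h_n(x)$, and Lemma 1(a) again gives $L_n\le C\log n$. This proves (18).

*The upper limit.* Since $e_n\le C\lambda_n^{2/d}$ and $2/(dp)=2/(d-4)$, it is enough to refute the following assumption for each $\eta\in(0,1)$:
$$\lambda_n>0\quad\text{and}\quad\lambda_n^{-p}\le n^{1-\eta}\qquad\text{for all large }n.\tag{19}$$

We first count tame steps. By (18), the steps $k\in[n,2n)$ have $h_k\ge n^{-C}$ and $M_k\le M:=C\sigma_{2n}^2\log n$. Use Lemma 1(b) for the steps with $h_k\ge1/M$, and sum Lemma 5(c) over the smaller dyadic ranges. This gives
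$$\#\{k\in[n,2n):\ k\text{ is }H\text{-tame}\}\le C(H+\sigma_{2n}^2)\log n.\tag{20}$$

Suppose that for some large $n$,
$$\sigma_n^2\ge\lambda_{2n}^{-p}.\tag{21}$$
By Lemma 5(b), all steps in $[n,2n)$ are $H$-tame with a fixed $H$. So (20) gives
$$s_{2n}\ge\kappa n^2/\log n.\tag{22}$$
These steps also have $h_k^{-p}\le Cn^{1-\eta}$, by (19). Lemma 5(d) then gives
$$s_{2n}\le s_n+C(s_{2n}n^{2-\eta}\log n)^{1/2}+Cn^{2-\eta},$$
and hence
$$s_{2n}\le2s_n+Cn^{2-\eta}\log n.\tag{23}$$

By (19) and (22), condition (21) holds at $2n$, and by induction at every $N=2^jn$. Iterating (23) gives $s_N\le CN^{2-\eta}\log N$ along this sequence, which contradicts (22). Therefore
$$\sigma_n^2<\lambda_{2n}^{-p}\le Cn^{1-\eta}\qquad\text{for all large }n.\tag{24}$$

By (19), $\lambda_n\ge n^{-1/p}$ for large $n$. So there are arbitrarily large powers of two $n$ with $\lambda_{n/2}\le4^{2/p}\lambda_{2n}$. For such an $n$, take $H=\sqrt n$. By (20) and (24), only $o(n)$ of the steps in $[n/2,n)$ are $H$-tame. At most $n/10$ of them are poor, in the sense of the proof of Theorem 3.

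Thus at least $n/4$ steps satisfy both (9) and $h_k\le C\lambda_{2n}/\sqrt n$. With (18), this gives
$$\sigma_n^2\ge\kappa\,n^{p/2}(\log n)^{-6/d}\lambda_{2n}^{-p},$$
which contradicts (24). So (19) is false. □
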